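# A Short Proof of the Structure of Optimal Hop-by-Hop Allocation Policies with Multiple Transmitters and Linear Equal Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a receiver that divides $T$ slots per phase among $M\ge2$ transmitters with independent arrivals, delayed queue information, and linear equal holding costs. We give a short, self-contained proof of the structure theorems of Bournas, Beutler, and Teneketzis for this problem. For every $M$, the optimal cost depends only on the total known backlog, and it is optimal to serve that backlog first. For $M=2$, the cost is convex, optimal allocations can be chosen monotone in the state, and a transmitter with stochastically larger arrivals can be given at least half of the spare slots. For identically distributed arrivals and every $M$, the cost is convex and an even division of the spare slots is optimal. The proof reduces the dynamic program to a scalar recursion and then applies one exchange inequality. Finally, an example shows that monotonicity can fail for $M=3$.

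## I. INTRODUCTION

We revisit a problem of flow control between a receiving node and $M$ adjacent transmitters. Time is divided into phases of $T$ slots, and each slot carries one packet. Before each phase the receiver distributes the slots, using queue lengths that do not yet include the most recent arrivals. Its objective is to minimize the expected discounted number of packets left waiting.

Rosberg and Gopal [2] studied a model with one transmitter, and Cansever and Milito [3], [4] one with two. Bournas, Beutler, and Teneketzis [1] treated $M\ge2$ and obtained the results stated in the abstract, apart from the example. Later work concerns average cost [5], several message classes [6], and related bandwidth allocation models with delay [7]. (We cite [6] and [7] from memory and use nothing from them.) We know of no proof of the theorems of [1] other than the original one.

In this paper, we prove all of those theorems, namely Theorems 3.8, 3.10, 4.3–4.5, and 5.1 of [1], with no additional hypothesis. Two observations shorten the argument.

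1) The constraint that windows be nonnegative can be dropped without changing the optimal cost. The dynamic program then becomes a recursion for a function of one integer. This removes the separate inductions for monotonicity and for invariance under packet transfers. It also removes the three cases into which each of the two convexity proofs in [1] is divided.

2) One exchange inequality, valid for every $M$, yields convexity, monotonicity, and the comparison between transmitters.

Several ingredients are borrowed. The slot transfers and the lower bound in Lemma 3.1, and the balancing step in Theorem 5.1, occur in [1]. So do local two-variable forms of the exchange inequality [1, Lemmas 4.1 and 4.2], and Lemma 4.3 is obtained there by direct calculation inside two proofs. The form of the exchange inequality, and its use to compare minimizers with different component sums, come from the theory of $\mathrm M^\natural$-convex functions of Murota and Shioura [8]; see also [9, Remark 3.3]. The symmetrization in Lemma 4.3 is that of Shanthikumar and Yao [10]. No result of these papers is assumed.

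Section II states the model. Section III gives the reduction for arbitrary $M$. Section IV treats $M=2$ and contains the example for $M=3$. Section V treats identically distributed arrivals, and Section VI concludes.

## II. PROBLEM FORMULATION

For $z\in\mathbb Z^M$, let $\alpha(z)=\sum_j z_j$. Positive parts $z^+$ and vector inequalities are taken componentwise, and $e_i$ is the $i$th unit vector. For $\gamma\ge0$, let

$$B(\gamma)=\{\sigma\in\mathbb Z_+^M:\alpha(\sigma)=\gamma\}.$$

The action space is $A=\{w\in\mathbb Z_+^M:\alpha(w)\le T\}$, and $\bar A=B(T)$ is the set of allocations that use every slot.

The state $x\in\mathbb Z_+^M$ lists the packets that the receiver knows to be waiting. The actual queues are $x+Y$, where $Y$ lists the arrivals not yet reported. The components of $Y$ are independent nonnegative integer random variables with finite means, and successive phases use independent copies of $Y$. Under allocation $w$, the next state is $(Y+x-w)^+$, and the cost of the phase is its component sum.

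For a discount factor $0<\beta\le1$, the optimal cost $V_k$ with $k$ phases to go is given by $V_0=0$ and

$$V_k(x)=\min_{w\in A}G_k(x,w),\tag{2.1}$$

$$G_k(x,w)=E\big[\alpha\big((Y+x-w)^+\big)+\beta V_{k-1}\big((Y+x-w)^+\big)\big].\tag{2.2}$$

This is the recursion (2.14) of [1]. An allocation attaining the minimum is *optimal at $x$*. Since backlog grows only through arrivals,

$$0\le V_k(x)\le k\big(\alpha(x)+kE[\alpha(Y)]\big).\tag{2.3}$$

A function of one integer is *convex* if its increments are nondecreasing. When $V(x)=v(\alpha(x))$, convexity of $v$ is equivalent to convexity of $V$ as defined in [1], namely

$$V(x+e_i+e_j)-V(x+e_i)\ge V(x+e_j)-V(x)\quad\text{for all }x,i,j.$$

We write $U\ge_{st}U'$ if $P[U>t]\ge P[U'>t]$ for all $t$.

## III. REDUCTION TO A SCALAR RECURSION FOR $M\ge2$

In this section, we show that only the total known backlog affects the optimal cost. We begin with a problem for a single phase, in which $\sigma$ plays the role of $w-x$ but is allowed to be any integer vector.

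Let $h:\mathbb Z_+\to[0,\infty)$ be nondecreasing and of at most linear growth. For $z,\sigma\in\mathbb Z^M$ and $\gamma\in\mathbb Z$, define

$$H(z)=h(\alpha(z^+)),\qquad F(\sigma)=E[H(Y-\sigma)],\qquad \phi(\gamma)=\inf_{\alpha(\sigma)=\gamma}F(\sigma).\tag{3.1}$$

These quantities are finite. Since $F$ is nonincreasing in each component, $\phi$ is nonincreasing. We call $\alpha(\sigma)$ the *level* of $\sigma$, and we call $\sigma$ a *minimizer* if $F(\sigma)=\phi(\alpha(\sigma))$.

**Lemma 3.1:**

a) If $\sigma_i<0$ and $j\ne i$, then $F(\sigma+e_i-e_j)\le F(\sigma)$.

b) Every $\sigma\le0$ is a minimizer, and for $\gamma\ge0$ the set $B(\gamma)$ contains a minimizer. In particular, minimizers exist at every level.

*Proof:* The transfer in a) lowers $(Y_i-\sigma_i)^+$ by exactly one and raises $(Y_j-\sigma_j)^+$ by at most one. This proves a).

We always have $\alpha((Y-\sigma)^+)\ge\alpha(Y)-\alpha(\sigma)$, with equality if $\sigma\le0$. Hence every $\sigma\le0$ is a minimizer. At a level $\gamma\ge0$, a vector with a negative component also has a positive one. Repeated transfers from positive to negative components therefore carry it into the finite set $B(\gamma)$ without increasing $F$. ∎

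**Theorem 3.2:** For every $k\ge0$ there is a nondecreasing function $v_k$ such that $V_k(x)=v_k(\alpha(x))$. For $k\ge1$, take $h(s)=s+\beta v_{k-1}(s)$ in (3.1). Then

$$G_k(x,w)=F(w-x),\qquad v_k(s)=\phi(T-s).\tag{3.2}$$

Thus $w\in\bar A$ is optimal at $x$ if and only if $w-x$ is a minimizer. With $\gamma=T-\alpha(x)$, the following hold.

a) If $\gamma\le0$, every $w\in\bar A$ with $w\le x$ is optimal.

b) If $\gamma\ge0$, then $V_k(x)=\min_{\sigma\in B(\gamma)}G_k(0,\sigma)$, and $x+\sigma$ is optimal for every $\sigma$ attaining this minimum.

*Proof:* Take $v_0=0$, and suppose that $v_{k-1}$ exists. Then $h$ is nondecreasing, and has at most linear growth by (2.3). By (2.2), every $w\in A$ satisfies

$$G_k(x,w)=F(w-x)\ge\phi(\alpha(w)-\alpha(x))\ge\phi(\gamma).$$

Lemma 3.1 b) shows that this bound is attained. If $\gamma\le0$, take any $w\in\bar A$ with $w\le x$, which exists because $\alpha(x)\ge T$. If $\gamma\ge0$, take $w=x+\sigma$ for any minimizer $\sigma\in B(\gamma)$. Hence $V_k(x)=\phi(T-\alpha(x))$, which is nondecreasing in $\alpha(x)$. ∎

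This contains Theorems 3.8 and 3.10 of [1]. In particular, one vector $\sigma$ of spare slots serves all states with the same total. From now on, statements about horizon $k\ge1$ refer to $h(s)=s+\beta v_{k-1}(s)$, which is convex whenever $v_{k-1}$ is.

*Remark 1:* Corollaries 3.3 and 3.7 of [1] follow because this $h$ is strictly increasing.

Suppose that $P[\alpha(Y)\ge T]>0$. If $\alpha(w)<T$, then $P[Y_i>w_i]>0$ for some $i$, and $w+e_i$ is strictly better than $w$. So every optimal allocation uses all $T$ slots. If instead $\alpha(Y)<T$ almost surely, then by independence the vector of largest possible values of the $Y_j$ has sum less than $T$. It leaves no backlog at $x=0$ and is therefore optimal there.

Suppose that $P[Y_j=0]>0$ for all $j$. Then a transfer from a positive to a negative component strictly lowers $F$. So, when $\alpha(x)\le T$, every optimal $w\in\bar A$ satisfies $w\ge x$.

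## IV. CONVEXITY AND MONOTONICITY WHEN $M=2$

In this section, we prove the exchange inequality and deduce the results for two transmitters. Both lemmas hold for every $M$ and are used again in Section V.

### A. General Arrival Distributions

**Lemma 4.1:** Let $h$ be convex, and let $\sigma,\tau\in\mathbb Z^M$ and $i$ satisfy

$$\tau_i-\sigma_i>\sum_{j\ne i}(\sigma_j-\tau_j)^+.\tag{4.1}$$

Then, for both $f=H$ and $f=F$,

$$f(\sigma+e_i)+f(\tau-e_i)\le f(\sigma)+f(\tau).\tag{4.2}$$

*Proof:* The function $d(s)=h(s+1)-h(s)$ is nonnegative and nondecreasing, and

$$H(z+e_i)-H(z)=\mathbf 1\{z_i\ge0\}\,d(\alpha(z^+)).$$

For $f=H$, we must show that this increment is no larger at $\sigma$ than at $\rho=\tau-e_i$. If $\sigma_i<0$, it vanishes at $\sigma$. Otherwise (4.1) gives $\rho_i\ge\sigma_i\ge0$ and

$$\alpha(\rho^+)-\alpha(\sigma^+)\ge\rho_i-\sigma_i-\sum_{j\ne i}(\sigma_j-\tau_j)^+\ge0,$$

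as required.

Condition (4.1) depends only on $\tau-\sigma$, so it also holds for the pair $(Y-\tau,\,Y-\sigma)$. Applying the result for $H$ to this pair and taking expectations gives the result for $F$. ∎

Consequently, if $h$ is convex and $\sigma,\tau$ are minimizers at levels $a,b$ that satisfy (4.1), then

$$\phi(a+1)+\phi(b-1)\le F(\sigma+e_i)+F(\tau-e_i)\le\phi(a)+\phi(b).\tag{4.3}$$

**Theorem 4.2:** Let $M=2$ and $k\ge1$.

a) $v_k$ is convex.

b) If $0\le\gamma<T$ and $\sigma$ minimizes $G_k(0,\cdot)$ over $B(\gamma)$, then for some $l$ the vector $\sigma+e_l$ minimizes it over $B(\gamma+1)$.

c) Let $w\in\bar A$ be optimal at $x$, and let $\{i,j\}=\{1,2\}$. If $w_i<T$, then $w$ or $w+e_i-e_j$ is optimal at $x+e_i$. If $w_i=T$, then $w$ is optimal at $x+e_i$.

*Proof:* We use induction, starting from $v_0=0$. Suppose that $v_{k-1}$ is convex, and let $\sigma,\tau$ be any minimizers at levels $a<b$. The two components of $\tau-\sigma$ have a positive sum. The larger one, say the $l$th, is therefore positive and exceeds the negative of the other. Hence (4.1) and (4.3) hold with index $l$.

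With $b=a+2$, (4.3) says that $\phi$ is convex. By (3.2), this proves a).

With $b=a+1$, the two ends of (4.3) are equal. Hence $\sigma+e_l$ and $\tau-e_l$ are both minimizers. The first of these facts proves b).

For c), apply the second fact to $\tau=w-x$. By Theorem 3.2, $w+e_i-e_l$ is optimal at $x+e_i$ provided that it is nonnegative. This can fail only if $l=j$ and $w_j=0$, that is, $w_i=T$. In that case the minimizer $\tau-e_j$ has a negative $j$th component. By Lemma 3.1 a), $\tau-e_i$ is then a minimizer too, so $w$ is optimal at $x+e_i$. ∎

These are Theorems 4.3 and 4.4 of [1], where allocations are likewise taken in $\bar A$.

### B. Stochastically Ordered Arrivals

We next show that, when $h$ is convex, a slot can be moved to a busier transmitter that has fewer spare slots.

**Lemma 4.3:** Let $h$ be convex. If $Y_i\ge_{st}Y_j$ and $\sigma_i<\sigma_j$, then $F(\sigma+e_i-e_j)\le F(\sigma)$.

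*Proof:* Put $D(z)=H(z-e_j)-H(z-e_i)$. Lemma 4.1, applied to $H$ and the pair $(z-e_i,\ z+e_i-e_j)$, gives $D(z)\le D(z+e_i)$. So $D$ is nondecreasing in $z_i$.

With $Z=Y-\sigma+e_j$, we have

$$F(\sigma)-F(\sigma+e_i-e_j)=E[D(Z)].$$

The components of $Z$ are independent, and $Z_i\ge_{st}Z_j$ because $\sigma_i\le\sigma_j-1$. Replacing $Z_i$ by an independent copy of $Z_j$ therefore cannot increase the expectation. After this replacement the expectation is zero, since interchanging $z_i$ and $z_j$ reverses the sign of $D$. ∎

**Theorem 4.4:** Let $M=2$, $k\ge1$, $Y_1\ge_{st}Y_2$, and $\gamma=T-\alpha(x)\ge0$. Then $x+\sigma$ is optimal at $x$ for some $\sigma\in B(\gamma)$ with $\sigma_1\ge\sigma_2$.

*Proof:* By Theorem 4.2, $h$ is convex. Choose a minimizer $\sigma\in B(\gamma)$ with $\sigma_1$ as large as possible. If $\sigma_1<\sigma_2$, then $\sigma+e_1-e_2\in B(\gamma)$ is a minimizer by Lemma 4.3, contrary to this choice. ∎

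This is Theorem 4.5 of [1].

### C. Failure of Monotonicity When $M=3$

The conclusion of [1] raises the question of extending monotonicity to $M>2$. The following example, which is not needed for any of the proofs, shows that Theorem 4.2 b) does not extend.

Take $M=3$, $T=2$, $\beta=1$, and $k=2$. In each of the two slots, independently, transmitter 1 receives one packet with probability $1/2$, and each of the others receives two packets with probability $0.495$. There are no other arrivals. Put

$$p=P[Y_2=0]=0.255025,\qquad q=P[Y_2=2]=0.49995.$$

With one phase to go, the best first spare slot saves $3/4$ and the best second one saves $1-p$. So the increments of $v_1$ are $1-p,\ 3/4,\ 1,\ 1,\dots$, and, up to an additive constant,

$$h(s)=2s+(p+\tfrac14)\mathbf 1\{s=0\}+\tfrac14\mathbf 1\{s=1\}.$$

For $\sigma\ge0$, write $S=\alpha((Y-\sigma)^+)$ and $m=\sum_jE[\min(Y_j,\sigma_j)]$. Then, for a constant $C$,

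$$F(\sigma)=C-2m+(p+\tfrac14)P[S=0]+\tfrac14P[S=1].$$

| $\sigma$ | $m$ | $P[S=0]$ | $P[S=1]$ | $F(\sigma)-C$, rounded |
|---|---|---|---|---|
| $e_1$ | $3/4$ | $3p^2/4$ | $p^2/4$ | $-1.4713$ |
| $e_2$ or $e_3$ | $1-p$ | $p^2/4$ | $p^2/2+pq/4$ | $-1.4656$ |
| $2e_1$ | $1$ | $p^2$ | $0$ | $-1.9672$ |
| $e_1+e_2$ or $e_1+e_3$ | $7/4-p$ | $3p^2/4$ | $p^2/4+3pq/4$ | $-2.9373$ |
| $e_2+e_3$ | $2-2p$ | $p^2/4$ | $p^2/2+pq/2$ | $-2.9476$ |

Thus $e_1$ is the only minimizer in $B(1)$, while $e_2+e_3$ is strictly better than every $e_1+e_l$.

## V. THE OPTIMAL POLICY FOR I.I.D. ARRIVALS

In this section, $M\ge2$ is again arbitrary. Call an integer vector *balanced* if any two of its components differ by at most one. We show that balanced vectors are minimizers. Since they can be chosen to increase with the level, (4.3) then gives convexity.

**Theorem 5.1:** Let $Y_1,\dots,Y_M$ be i.i.d., and let $k\ge1$.

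a) If $\gamma=T-\alpha(x)\ge0$, then $x+\sigma$ is optimal at $x$ for every balanced $\sigma\in B(\gamma)$.

b) $v_k$ is convex.

*Proof:* Suppose inductively that $v_{k-1}$ is convex. At any integer level, choose a minimizer $\sigma$ with $\sum_j\sigma_j^2$ as small as possible. It is balanced, for if $\sigma_j\ge\sigma_i+2$, Lemma 4.3 would give the minimizer $\sigma+e_i-e_j$ with a smaller sum of squares. Balanced vectors at the same level are permutations of one another, and $F$ is symmetric. Hence every balanced vector is a minimizer, which proves a).

Adding one to a smallest component keeps a vector balanced. So for every integer $a$ there are balanced vectors $\sigma\le\tau$ at levels $a$ and $a+2$. Condition (4.1) holds for any $i$ with $\tau_i>\sigma_i$, since its right side is zero. By (4.3), $\phi$ is convex, and b) follows from (3.2). ∎

This is Theorem 5.1 of [1], and the case $M=2$ is Corollary 4.6 of [1].

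*Remark 2:* For $\beta<1$, all four theorems also hold for the infinite horizon. The functions $V_k$ increase with $k$ to a limit

$$V_\infty(x)\le\sum_{n\ge1}\beta^{n-1}\big(\alpha(x)+nE[\alpha(Y)]\big).$$

By monotone convergence and the finiteness of $A$, equations (2.1) and (2.2) hold with $V_\infty$ in place of both $V_k$ and $V_{k-1}$. No policy costs less than $V_\infty$. Iterating these equations shows that a stationary policy attaining the minimum costs no more.

The function $v_\infty=\lim_kv_k$ is nondecreasing, has at most linear growth, and is convex whenever all the $v_k$ are. The proofs above therefore apply with $h(s)=s+\beta v_\infty(s)$.

## VI. CONCLUSION

We have derived the structure theorems of [1] from the scalar recursion (3.2) and the exchange inequality (4.2). Convexity is preserved from one phase to the next whenever, at each pair of levels two apart, some minimizers satisfy (4.1). For two transmitters every such pair of minimizers does so, and for i.i.d. arrivals nested balanced vectors do. For three transmitters with unequal arrival distributions, monotonicity can fail. We have not determined whether the optimal cost is always convex when $M\ge3$ and the distributions are unequal.
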